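# THE EXACT THRESHOLD FOR APPROXIMATING THE MINIMAL DISPLACEMENT OF NON-SELF NONEXPANSIVE MAPPINGS ON BOUNDED CONVEX SETS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $C$ be a known bounded closed convex subset of a separable Hilbert space, and let $T:C\to H$ be a nonexpansive mapping which moves some point by at most $\delta$. We ask how many evaluations of $T$ are needed to find a point which is moved by less than $\rho$. After an arbitrarily small change $\varepsilon$ of $\delta$, this number is polynomially equivalent to a covering number of the slices of $C$, with a degree depending only on $\operatorname{diam}C/\varepsilon$. We deduce a formula for the threshold $\delta_C(\rho)$ below which a bounded number of evaluations suffices and above which it does not, even with randomization. The threshold is $\rho$ for compact $C$. For noncompact $C$ and small $\rho$ it lies between constant multiples of $\rho^2$ and $\rho^{3/2}$, and every exponent in $[3/2,2]$ occurs. On the infinite-dimensional unit ball it equals $\sqrt{\rho^3/(1+\rho)}$, which is exactly the guarantee of the viscosity scheme of Chang, Cho and Kim. Improving this guarantee on Euclidean balls is NP-hard.

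**AMS (MOS) Subject Classification.** 47H09, 47H10, 47H08, 68Q17

## 1. INTRODUCTION AND PRELIMINARIES

In what follows, $H$ is a separable real Hilbert space, $C\subset H$ is a closed convex set of diameter $D\in(0,\infty)$, and $P_C$ is the metric projection onto $C$. For a nonexpansive mapping $T:C\to H$, the number $\|x-Tx\|$ is the *displacement* of $x$. Given $0<\delta<\rho$, we consider the following problem:

$$\text{knowing that }\|p-Tp\|\le\delta\text{ for some }p\in C,\ \text{ find }u\in C\text{ with }\|u-Tu\|<\rho. \tag{1.1}$$

Building on Moudafi [13], Combettes and Hirstoaga [8] and Takahashi and Takahashi [22], Chang, Cho and Kim [7] gave a viscosity scheme which converges strongly to a fixed point of $T$ solving a monotone equilibrium problem, provided that such a point exists. For the zero bifunction their scheme reads

$$u_n=P_Cx_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\alpha_nf(u_n)+(1-\alpha_n)Tu_n\big), \tag{1.2}$$

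where $f:H\to H$ is a contraction. The parameter conditions in schemes of this kind are still being sharpened (see [23]). Problem (1.1) relaxes a different hypothesis, the existence of an exact solution.

For self-mappings the minimal displacement is well understood. Pazy [18] showed that iteration recovers it, and Park and Ryu [17] obtained accelerated rates and complexity lower bounds. Bauschke and Moursi [2] studied the minimal displacement of compositions, and Censor and Zaknoon [6] surveyed projection methods for inconsistent convex feasibility problems. These results do not settle (1.1). When $T$ does not map $C$ into itself, the usual substitute for a fixed point is a best approximation point in the sense of Fan [9], that is, a point with $u=P_CTu$. Such a point need not minimize the displacement.

Our aim is to determine, for every $C$, how far the existence hypothesis can be relaxed by any method. Theorem 2.1 bounds the number of evaluations required for (1.1) from both sides by covering numbers of slices of $C$. Theorem 2.2 turns this into an exact threshold, leaving undecided only the case in which $\delta$ equals the threshold. Theorem 2.3 exhibits a gap: on a noncompact domain, a bounded number of evaluations cannot guarantee a displacement of smaller order than $\delta^{2/3}$. Theorems 2.5 and 2.6 show that the guarantee of (1.2) is optimal on infinite-dimensional balls, is not optimal on all domains, and is NP-hard to improve on Euclidean balls. We know of no earlier result relating the solvability of (1.1) to the geometry of $C$.

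Several ideas in the proofs come from elsewhere. Hiding a perturbation from an algorithm is the method of Nemirovsky and Yudin [14], and the progress estimate in our algorithm is of perceptron type [16]. The modulus (2.9) is a uniform variant of the modulus of noncompact convexity of Goebel and Sękowski [10]. Theorem 2.3(3) is an analogue of Nordlander's inequality [15]. The reduction in Theorem 2.6 follows the approach of Bellare and Rogaway [3] to quadratic programming; see Brieden [4] for the hardness of norm maximization over polytopes.

We now fix the terminology. An *algorithm with $N$ evaluations* chooses at most $N$ points of $C$ one after another, receives the value of $T$ at each, and returns a point of $C$. It may use $C$, $\delta$, $\rho$ and the previous answers in any way, and only evaluations of $T$ are counted. A *randomized* algorithm also uses a random seed, on which its points depend measurably for each $T$.

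Let $Q_C(\delta,\rho)$ be the least $N$ for which a deterministic algorithm solves every instance of (1.1). Let $Q_C^{\rm r}(\delta,\rho)$ be the least $N$ for which a randomized algorithm solves each instance with probability at least $1/2$. These numbers may be infinite, and $Q_C^{\rm r}\le Q_C$.

We write $B(a,r)$ for a closed ball. The least number of closed balls of radius $s$ which cover a set $S$ is $\mathcal N(S,s)$. By comparison of volumes,

$$\mathcal N(S,s)\ge (r/s)^k\quad\text{if $S$ contains a $k$-dimensional ball of radius } r. \tag{1.3}$$

For a unit vector $e$ and $t>0$, put

$$h(e)=\sup_{x\in C}\langle x,e\rangle,\qquad S(e,t)=\{x\in C:\langle x,e\rangle\ge h(e)-t\}.$$

We call $S(e,t)$ a *slice of depth* $t$. By the separation theorem, the largest ball in $C$ with center $a\in C$ has radius

$$\tau(a)=\inf_{\|e\|=1}\big(h(e)-\langle a,e\rangle\big)\le D/2. \tag{1.4}$$

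Finally, for $\rho>0$, $t\in\mathbb R$ and $s\ge0$, put

$$\Delta(\rho,t,s)=\sqrt{(t+\rho)^2+s^2}-\sqrt{t^2+s^2}.$$

The proofs rely on six lemmas.

**Lemma 1.1.** *The function $\Delta$ is nondecreasing in $t$, and is Lipschitz in $\rho,t,s$ with constants $1,2,1$, respectively. For $t\ge0$ it increases in $\rho$, and it decreases strictly from $\rho$ to $0$ as $s$ runs over $[0,\infty)$. For $t\ge0$ and $0<\delta<\rho$, the unique solution $s$ of $\Delta(\rho,t,s)=\delta$ is*

$$s_{\delta,\rho}(t)=\frac1{2\delta}\sqrt{(\rho^2-\delta^2)\big((\rho+2t)^2-\delta^2\big)}.$$

**Proof.** Monotonicity in $t$ follows from the convexity of $t\mapsto\sqrt{t^2+s^2}$. Both square roots in $\Delta$ are $1$-Lipschitz in each variable and increase in $s$, which gives the Lipschitz constants. Monotonicity in $\rho$ is clear, and the behavior in $s$ is seen from

$$\Delta(\rho,t,s)=\frac{\rho(\rho+2t)}{\sqrt{(t+\rho)^2+s^2}+\sqrt{t^2+s^2}}. \tag{1.5}$$

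The equation $\Delta=\delta$ is equivalent to $2\delta\sqrt{t^2+s^2}=\rho^2-\delta^2+2\rho t$, which gives the formula. $\square$

**Lemma 1.2.** ([7, Theorem 2.2]) *Let $\alpha_n,\beta_n\in[0,1]$ satisfy*

$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\alpha_n/\alpha_{n+1}\to1,\quad0<\inf\beta_n\le\sup\beta_n<1. \tag{1.6}$$

*If the nonexpansive mapping $T:C\to H$ has a fixed point, then $\{x_n\}$ in* (1.2) *converges strongly to a fixed point of $T$. In this lemma $C$ may be unbounded.*

**Lemma 1.3.** ([21, Lemmas 26.2 and 26.9]) *Let $Y_1,\dots,Y_k$ be independent copies of a random element $Y$, and let $\sigma_1,\dots,\sigma_k$ be uniform random signs, independent of each other and of the $Y_i$. Let $G$ be a countable, uniformly bounded family of measurable real functions, and let $\psi:\mathbb R\to[0,1]$ be $\lambda$-Lipschitz. Then*

$$\mathbb E\sup_{g\in G}\Big(\mathbb E\psi(g(Y))-\frac1k\sum_{i=1}^k\psi(g(Y_i))\Big)\le\frac{2\lambda}k\,\mathbb E\sup_{g\in G}\sum_{i=1}^k\sigma_ig(Y_i).$$

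**Lemma 1.4.** (Maurey; see [19]) *If $y_1,\dots,y_k\in B(0,D)$, then each point of their convex hull lies within $D/\sqrt j$ of an average of $j$ of these points, with repetitions allowed.*

**Lemma 1.5.** ([12]) *Let $g$ be a real Lipschitz function on the unit sphere of an infinite-dimensional Hilbert space. For every $k$ and every $\eta>0$, there is a $k$-dimensional subspace on whose unit sphere the oscillation of $g$ is less than $\eta$.*

**Lemma 1.6.** ([1, 20]) *For every $\gamma\in(0,1)$ there is a finite set $\Sigma$ of labels with the following property. Given a bipartite graph with a set of allowed pairs of labels for each edge, it is NP-hard to distinguish the case in which some labeling of the vertices satisfies all edges from the case in which every labeling satisfies at most a fraction $\gamma$ of them.*

## 2. MAIN RESULTS

For $0<\delta<\rho$, define

$$K_C(\delta,\rho)=\sup\big\{\mathcal N\big(S(e,t),\,s_{\delta,\rho}(t)\big):\ \|e\|=1,\ t>0\big\}.$$

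This quantity may be infinite. The first theorem shows that it governs problem (1.1) in every dimension.

**Theorem 2.1.** *Let $C$ be a closed convex set of diameter $D\in(0,\infty)$ in a separable real Hilbert space. Let $0<\varepsilon<\min\{\delta,\rho-\delta\}$, and let $m\ge\max\{2,10D/\varepsilon\}$ be an integer. Then*

$$Q_C(\delta,\rho)\le m^2\big(K_C(\delta+\varepsilon,\rho)+2\big)^{m^2} \tag{2.1}$$

*and*

$$K_C(\delta-\varepsilon,\rho)\le m\big(9m\,(Q_C^{\rm r}(\delta,\rho)+1)\big)^{2m^2}. \tag{2.2}$$

**Proof.** After a translation, $0\in C$. Put $\eta=D/m$, so that $10\eta\le\varepsilon<\rho$. Steps (I)–(III) prove (2.1), and steps (IV)–(VI) prove (2.2).

**(I)** *Let $a\in C$, $t=\tau(a)$ and $P=P_{B(a,t)}$. With at most $m^2$ evaluations we can find $y\in B(a,t)$, together with $Ty$, such that*

$$\|y-PTy\|\le\eta. \tag{2.3}$$

We run a viscosity iteration with constant weight on this ball:

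$$y_0=a,\qquad y_{j+1}=P\Big(\frac1m\,a+\Big(1-\frac1m\Big)Ty_j\Big).$$

The iterated mapping is a contraction with constant $1-1/m$. For $k=m(m-1)$, therefore,

$$\|y_{k+1}-y_k\|\le\exp(1-m)\,t\le t/m.$$

Let $r=\|Ty_k-a\|$. The points $y_{k+1}$ and $PTy_k$ lie on one ray from $a$, at distances $\min\{t,(1-1/m)r\}$ and $\min\{t,r\}$ from $a$. They are thus at most $t/m$ apart. Since $2t\le D$, the point $y=y_k$ satisfies (2.3). We have used $k+1\le m^2$ evaluations.

**(II)** Assume that $K=K_C(\delta+\varepsilon,\rho)$ is finite, since otherwise (2.1) is trivial. Fix $p\in C$ with $\|p-Tp\|\le\delta$. *If the point $y$ of step* (I) *has displacement at least $\rho$, then, without knowing $p$, we can list at most $K+2$ points of $C$, one of which, $a'$, satisfies*

$$\|p-a'\|^2<\|p-a\|^2-\eta^2. \tag{2.4}$$

Since $\rho>\eta$, (2.3) shows that $Ty\notin B(a,t)$. Hence there is a unit vector $e$ such that

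$$PTy=a+te,\qquad Ty=a+(t+\rho')e,\qquad\rho'\ge\rho-\eta.$$

By (1.4), choose a unit vector $\nu$ with $h(\nu)-\langle a,\nu\rangle\le t+\eta$. Cover $S(\nu,t+2\eta)$ by $K$ balls with centers $z_1,\dots,z_K$ and radius

$$s^*=s_{\delta+\varepsilon,\rho}(t+2\eta).$$

Our list consists of the projections onto $C$ of

$$a+\eta e,\quad a-\eta\nu,\quad z_1,\ \dots,\ z_K.$$

We call these projections the *successors* of $a$. Since $P_C$ does not increase distances to $p$, it is enough to check (2.4) before projecting.

If $\langle p-a,e\rangle>\eta$, then $a+\eta e$ satisfies (2.4). If $\langle p-a,-\nu\rangle>\eta$, then $a-\eta\nu$ does. Suppose that neither inequality holds.

Write $p-a=\xi e+b$ with $b\perp e$, so that $\xi\le\eta$. By nonexpansiveness and (2.3),

$$\|Ty-p\|\le\|y-p\|+\delta\le\|PTy-p\|+\eta+\delta.$$

Lemma 1.1 now gives

$$\delta+\eta\ge\Delta(\rho',t-\xi,\|b\|)\ge\Delta(\rho',t,\|b\|)-2\eta\ge\Delta(\rho,t,\|p-a\|)-3\eta. \tag{2.5}$$

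On the other hand,

$$\Delta(\rho,t,s^*+\eta)\ge\Delta(\rho,t+2\eta,s^*)-5\eta=\delta+\varepsilon-5\eta\ge\delta+5\eta.$$

Comparing this with (2.5), we obtain $\|p-a\|>s^*+\eta$.

Moreover, $\langle p,\nu\rangle\ge\langle a,\nu\rangle-\eta\ge h(\nu)-t-2\eta$. So $p$ lies in the slice which we covered, and $\|p-z_i\|\le s^*$ for some $i$. This $z_i$ satisfies (2.4).

**(III)** *Proof of* (2.1). Build a tree with root $0$. At each node $a$, carry out step (I). If the resulting point has displacement less than $\rho$, return it. Otherwise, attach the successors of $a$ as its children. Process the levels $0,\dots,m^2-1$, and return $0$ if no node succeeds.

If no node succeeded, step (II) would give a node $a$ on level $m^2$ with

$$\|p-a\|^2<D^2-m^2\eta^2=0,$$

which is impossible. At most $(K+2)^{m^2}$ nodes are processed, and (2.1) follows.

**(IV)** For the rest of the proof, fix a slice $S=S(e,t)$, and put $s=s_{\delta,\rho}(t)$ and $T_0x=x+\rho e$. *For every $p\in S$ and every unit vector $v\perp e$, there is a nonexpansive mapping $T_{p,v}:H\to H$ such that $\|p-T_{p,v}p\|=\delta$ and*

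$$T_{p,v}x=T_0x\quad\text{whenever }x\in C\text{ and }\langle p-x,v\rangle\ge s. \tag{2.6}$$

Let $L=\sqrt{t^2+s^2}$ and $z=(t+\rho)e-sv$. By the choice of $s$, we have $\|z\|=L+\delta$. Put

$$\theta=\frac{\delta}{L+\delta},\qquad w=\rho e-\theta z=\big(\rho-\theta(t+\rho)\big)e+\theta s\,v.$$

Both coefficients in the last expression are positive, because $\theta(t+\rho)\le\theta\|z\|=\delta<\rho$. Define a half-space and a mapping by

$$W=\{x:\|x-(p-w)\|\le\|x-p\|\},\qquad T_{p,v}x=2P_Wx-x+\rho e.$$

The mapping $2P_W-I$ is nonexpansive, fixes each point of $W$, and sends $p$ to $p-w$. Hence $T_{p,v}p=p+\theta z$, and the displacement of $p$ is $\delta$.

The point $\bar x=p+te-sv$ lies on the boundary of $W$, since

$$\|\bar x-p\|=L=\|(1-\theta)z\|=\|\bar x-p+w\|.$$

Thus $W=\{x:\langle x-\bar x,w\rangle\le0\}$. Let $x$ be as in (2.6). Then $\langle x-\bar x,v\rangle\le0$, and $\langle x-\bar x,e\rangle\le0$ because $p\in S$. Therefore $x\in W$, which proves (2.6).

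**(V)** Assume that $N=Q_C^{\rm r}(\delta,\rho)$ is finite, and put $k=(9m(N+1))^2$. *There are $y_1,\dots,y_k\in C$ such that*

$$\min_i\langle p-y_i,v\rangle<s+\eta\quad\text{for all }p\in S\text{ and all unit vectors }v\perp e. \tag{2.7}$$

If $\dim H=1$, there is nothing to prove. Otherwise, run a successful randomized algorithm on $T_0$. Let $X_1,\dots,X_{N+1}$ be its evaluation points and its output, repeating the output if necessary.

Fix $p$ and $v$. For a seed such that $\langle p-X_i,v\rangle\ge s$ for all $i$, (2.6) shows that the run on $T_{p,v}$ is identical to the run on $T_0$. Its output then has displacement $\rho$, so it fails. Such seeds have probability at most $1/2$. Consequently, if $Y=X_I$ with an independent uniform index $I$, then

$$\mathbb P\big(\langle p-Y,v\rangle<s\big)\ge\frac1{2(N+1)}. \tag{2.8}$$

The distribution of $Y$ does not depend on $p$ or $v$.

Let $\psi$ equal $1$ on $(-\infty,s]$, equal $0$ on $[s+\eta,\infty)$, and be affine in between. For independent copies $Y_1,\dots,Y_k$ of $Y$, put

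$$Z=\sup_{p,v}\Big(\mathbb E\psi(\langle p-Y,v\rangle)-\frac1k\sum_{i=1}^k\psi(\langle p-Y_i,v\rangle)\Big).$$

By continuity and separability, the supremum may be taken over a countable set. Lemma 1.3 and the inclusion $C\subset B(0,D)$ give

$$\mathbb EZ\le\frac2{k\eta}\,\mathbb E\Big(D\Big|\sum_i\sigma_i\Big|+\Big\|\sum_i\sigma_iY_i\Big\|\Big)\le\frac{4m}{\sqrt k}<\frac1{2(N+1)}.$$

Choose a realization $y_1,\dots,y_k$ with $Z<1/(2(N+1))$. By (2.8), we have $\sum_i\psi(\langle p-y_i,v\rangle)>0$ for all $p$ and $v$. This is (2.7).

**(VI)** *Proof of* (2.2). Let $\pi$ be the orthogonal projection onto $e^\perp$, and let $A$ be the convex hull of $\pi y_1,\dots,\pi y_k$. Take $p\in S$. If $\pi p\notin A$, the unit vector $v$ in the direction of $\pi p-P_A\pi p$ satisfies

$$\langle p-y_i,v\rangle\ge\operatorname{dist}(\pi p,A)\quad\text{for all }i.$$

Hence, by (2.7), $\operatorname{dist}(\pi p,A)<s+\eta$ in every case.

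By Lemma 1.4, $A$ is covered by at most $k^{m^2}$ balls of radius $\eta$. The numbers $\langle p,e\rangle$ lie in an interval of length $D$, so each is within $\eta$ of one of $m$ fixed numbers. Therefore

$$\mathcal N(S,s+3\eta)\le m\,k^{m^2}.$$

Finally, $\Delta(\rho,t,s+3\eta)\ge\delta-3\eta>\delta-\varepsilon$, and so $s+3\eta<s_{\delta-\varepsilon,\rho}(t)$. Since the slice was arbitrary, (2.2) follows. $\square$

To extract a threshold from Theorem 2.1, define for $t>0$

$$\chi_C(t)=\inf\Big\{s>0:\ \sup_{\|e\|=1}\mathcal N(S(e,t),s)<\infty\Big\}. \tag{2.9}$$

We have $\chi_C(t)\le\chi(C)\le D$, where $\chi(C)=\inf\{s>0:\mathcal N(C,s)<\infty\}$ is the Hausdorff measure of noncompactness.

**Theorem 2.2.** *Let $C$ be as in Theorem* 2.1*, let $\rho>0$, and put*

$$\delta_C(\rho)=\inf_{t>0}\Big(\sqrt{(t+\rho)^2+\chi_C(t)^2}-\sqrt{t^2+\chi_C(t)^2}\Big). \tag{2.10}$$

*If $0<\delta<\delta_C(\rho)$, then $Q_C(\delta,\rho)<\infty$. If $\delta_C(\rho)<\delta<\rho$, then $Q_C^{\rm r}(\delta,\rho)=\infty$.*

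**Proof.** Note that $\delta_C(\rho)\le\rho$. Since $\varepsilon$ in Theorem 2.1 can be arbitrarily small, it is enough to prove both assertions for $K_C(\delta,\rho)$.

Let $\delta>\delta_C(\rho)$. Then $\Delta(\rho,t,\chi_C(t))<\delta$ for some $t$. Hence $s_{\delta,\rho}(t)<\chi_C(t)$, and $K_C(\delta,\rho)=\infty$.

Let $\delta<\delta_C(\rho)$. Put $\eta=(\delta_C(\rho)-\delta)/3$ and $t_j=j\eta$, and choose $J$ with $t_J\ge D$. For $1\le j\le J$, Lemma 1.1 gives

$$\Delta(\rho,t_{j-1},\chi_C(t_j))\ge\delta_C(\rho)-2\eta>\delta,$$

so that $s_{\delta,\rho}(t_{j-1})>\chi_C(t_j)$. For $t_{j-1}<t\le t_j$ we have

$$\mathcal N\big(S(e,t),s_{\delta,\rho}(t)\big)\le\mathcal N\big(S(e,t_j),s_{\delta,\rho}(t_{j-1})\big),$$

and the right side is bounded uniformly in $e$. The bound for $j=J$ also holds for $t>t_J$, because $S(e,t_J)=C$. Thus $K_C(\delta,\rho)<\infty$. $\square$

We next evaluate the threshold. The Cauchy–Schwarz inequality gives, for $R>0$ and $L\ge0$,

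$$\sqrt{(1+\rho/R)L^2+\rho^2}-L\ \ge\ \sqrt{\frac{\rho^3}{R+\rho}},\qquad\text{with equality if }L^2=\frac{R^2\rho}{R+\rho}. \tag{2.11}$$

Let $c_R(t)=\sqrt{2Rt-t^2}$ for $0<t\le R$, and $c_R(t)=R$ for $t>R$. For $t\le R$, the number $\Delta(\rho,t,c_R(t))$ is the left side of (2.11) with $L^2=2Rt$. For $t\ge R$ it is nondecreasing in $t$. Hence

$$\min_{t>0}\Delta(\rho,t,c_R(t))=\sqrt{\frac{\rho^3}{R+\rho}}, \tag{2.12}$$

and the minimum is attained at some $t<R$.

**Theorem 2.3.** *Let $C$ be as in Theorem* 2.1 *and let $\rho>0$.*

(1) *If $C$ is compact, then $\delta_C(\rho)=\rho$.*

(2) *If $C$ has empty interior, then $\delta_C(\rho)=\sqrt{\rho^2+\chi(C)^2}-\chi(C)$.*

(3) *If $\dim H=\infty$ and $C$ contains a ball of radius $R>0$, then*

$$\delta_C(\rho)\le\sqrt{\rho^3/(R+\rho)},$$

*with equality when $C$ is that ball.*

(4) *If $C$ is not compact, there are $c_1,c_2>0$, depending only on $C$, such that $c_1\rho^2\le\delta_C(\rho)\le c_2\rho^{3/2}$ for $0<\rho\le1$.*

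**Proof.** (1) In this case $\chi_C\equiv0$.

(2) Fix $t>0$ and $a_0\in C$. Since $\tau\equiv0$, we can successively choose unit vectors $e_j$ with $h(e_j)-\langle a_j,e_j\rangle\le t/2$ and put $a_{j+1}=P_C(a_j-te_j/2)$. If $p\in C\setminus S(e_j,t)$, then $\langle p-a_j,-e_j\rangle>t/2$, and hence

$$\|p-a_{j+1}\|^2<\|p-a_j\|^2-t^2/4.$$

So the first $\lceil4D^2/t^2\rceil$ of these slices cover $C$. It follows that $\chi_C(t)=\chi(C)$ for all $t>0$. The infimum in (2.10) is then the limit as $t\to0$.

(3) Let $B(0,R)\subset C$. The Minkowski functional of $C$ is Lipschitz and is at least $1/D$ on the unit sphere. Hence its reciprocal $g(e)=\max\{r:re\in C\}$ is Lipschitz on the unit sphere.

Fix $0<t'<t\le R$ and a positive integer $k$. By Lemma 1.5, there are a subspace $E$ of dimension $k+2$ and a number $R'\ge R$ such that

$$R'\le g<R'+t-t'\quad\text{on the unit sphere of }E.$$

Take a unit vector $e\in E$ and put $a=(R'-t')e\in C$. Then $a+te\notin C$, so $\tau(a)<t$. By (1.4), $a\in S(\nu,t)$ for some unit vector $\nu$.

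Suppose that $y\in E$ is orthogonal to $e$ and $\nu$, and that $\|y\|\le c_R(t')$. Then $\|a+y\|\le R'$, and so $a+y\in S(\nu,t)$. This slice therefore contains a $k$-dimensional ball of radius $c_R(t')$. Since $k$ is arbitrary, (1.3) gives $\chi_C(t)\ge c_R(t')$. Letting $t'\to t$, we get $\chi_C(t)\ge c_R(t)$ for $t\le R$. The inequality now follows from (2.12).

If $C=B(0,R)$, then

$$S(e,t)\subset B\big(\max\{R-t,0\}\,e,\ c_R(t)\big). \tag{2.13}$$

Thus $\chi_C\le c_R$, and (2.12) gives equality.

(4) For $\rho\le1$ we have $\delta_C(\rho)\ge\Delta(\rho,0,D)\ge\rho^2/(1+2D)$. If $C$ is not compact, then $\dim H=\infty$ and $\chi(C)>0$. The upper bound follows from (2) or (3), according as the interior of $C$ is empty or not. $\square$

By Theorem 2.3(2), the exponent $2$ occurs. The next example supplies every exponent in $[3/2,2)$.

**Example 2.4.** Let $2\le q<\infty$ and $H=\mathbb R\times\ell^2$. Let $C$ be the unit ball of the norm $|(\xi,y)|_q=(|\xi|^q+\|y\|^q)^{1/q}$. Displacements are still measured in the Hilbert norm. We claim that

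$$\tfrac1{11}\,\rho^{2-1/q}\le\delta_C(\rho)\le\tfrac32\,\rho^{2-1/q},\qquad0<\rho\le1.$$

For $t\le1$, the slice of depth $t$ in the direction $(1,0)$ contains all points $(1-t,y)$ with $\|y\|\le t^{1/q}$. Hence $\chi_C(t)\ge t^{1/q}$. Taking $t=\rho$ in (1.5) gives the upper bound.

For the lower bound, note that $h(e)\ge1$ for every unit vector $e$. So, for $t\le1$, every $z\in S(e,t)$ satisfies $|z|_q\ge1-t$. The parallelogram law in each component gives Clarkson's inequality

$$\Big|\frac{x+x'}2\Big|_q^q+\Big|\frac{x-x'}2\Big|_q^q\le1,\qquad x,x'\in C.$$

Thus $|(x-x')/2|_q^q\le qt$ for $x,x'\in S(e,t)$, and this is also true for $t>1$. Since $\|\cdot\|\le\sqrt2\,|\cdot|_q$, we get $\chi_C(t)\le5t^{1/q}$ for all $t>0$. By (1.5),

$$\Delta(\rho,t,\chi_C(t))\ge\frac{\rho}{1+10t^{1/q}/(\rho+2t)}\ge\frac\rho{1+10\rho^{1/q-1}}\ge\frac{\rho^{2-1/q}}{11}.$$

We can now compare scheme (1.2) with the threshold. Put

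$$\kappa_C(\rho)=\inf\big\{\|u+\rho e-p\|-\|u-p\|:\ u,p\in C,\ \|e\|=1,\ \langle u,e\rangle=h(e)\big\}.$$

**Theorem 2.5.** *Let $C$ be as in Theorem* 2.1*, let $T:C\to H$ be nonexpansive, and assume* (1.6)*. Then $\{u_n\}$ in* (1.2) *converges strongly to a point $u=P_CTu$, whether or not $T$ has a fixed point. Moreover:*

(1) *If some point has displacement less than $\kappa_C(\rho)$, then $\|u-Tu\|<\rho$.*

(2) *If $\delta>\kappa_C(\rho)$, there is a nonexpansive $T$ which has a point of displacement at most $\delta$, and for which $\|u-Tu\|=\rho$ for every choice of $x_0$, $f$ and parameters satisfying* (1.6).

(3) *If $C$ is a ball of radius $R$ and $\dim H=\infty$, then*

$$\kappa_C(\rho)=\delta_C(\rho)=\sqrt{\rho^3/(R+\rho)}.$$

(4) *If $C=B(0,1)+[-w,w]$ with $\|w\|=1$ and $\dim H=\infty$, then $\kappa_C(\rho)\le\rho^2/4$, whereas $\delta_C(\rho)=\sqrt{\rho^3/(1+\rho)}$.*

**Proof.** A nonexpansive self-mapping of a bounded closed convex subset of $H$ has a fixed point [5]. So $P_CT$ has a fixed point $u'$, and then $Tu'$ is a fixed point of $TP_C$. Apply Lemma 1.2 with $H$, $TP_C$ and $fP_C$ in place of $C$, $T$ and $f$. We get $x_n\to\bar x=TP_C\bar x$, and hence $u_n\to u=P_C\bar x=P_CTu$.

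(1) Suppose that $Tu=u+\rho'e$ with $\|e\|=1$ and $\rho'\ge\rho$. Since $u=P_CTu$, we have $\langle u,e\rangle=h(e)$. For every $p\in C$, therefore, $\langle u-p,e\rangle\ge0$ and

$$\|p-Tp\|\ge\|Tu-p\|-\|u-p\|\ge\|u+\rho e-p\|-\|u-p\|\ge\kappa_C(\rho).$$

(2) Choose $\hat u,p,e$ as in the definition of $\kappa_C$, and $c\in(0,1)$, such that

$$0\le\|\hat u+\rho e-p\|-c\|\hat u-p\|\le\delta.$$

Let $v$ be the unit vector pointing from $\hat u+\rho e$ to $p$, and put

$$Tx=\hat u+\rho e+c\|x-\hat u\|\,v.$$

Then $\|p-Tp\|\le\delta$. Since $T$ is a contraction, $\hat u$ is the only fixed point of $P_CT$. Thus $u=\hat u$, and this point has displacement $\rho$.

(3) Let $C=B(0,R)$. In the definition of $\kappa_C$ we have $u=Re$. With $L=\|u-p\|$,

$$\|u+\rho e-p\|^2=(1+\rho/R)L^2+\rho^2+(\rho/R)(R^2-\|p\|^2).$$

The last term is nonnegative and vanishes on the sphere, where $L$ takes every value in $[0,2R]$. The assertion follows from (2.11) and Theorem 2.3(3).

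(4) Take a unit vector $e\perp w$, and put $u=e+w$ and $p=e-w$. This gives $\kappa_C(\rho)\le\sqrt{4+\rho^2}-2\le\rho^2/4$.

Each slice of $C$ lies in the sum of the corresponding slice of $B(0,1)$ and the compact segment $[-w,w]$. By (2.13), $\chi_C(t)\le c_R(t)$ with $R=1$. The value of $\delta_C(\rho)$ now follows from (2.12) and Theorem 2.3(3). $\square$

On balls, the threshold persists in high finite dimensions, and it persists when $T$ is given explicitly.

**Theorem 2.6.** *Let $B^d$ be the unit ball of $\mathbb R^d$. Fix $0<\delta<\rho$, and put $\delta_*=\sqrt{\rho^3/(1+\rho)}$.*

(1) *If $\delta<\delta_*$, then $Q_{B^d}(\delta,\rho)$ is bounded independently of $d$. If $\delta>\delta_*$, then $Q_{B^d}^{\rm r}(\delta,\rho)\ge\exp(cd)$ for some $c>0$ and all large $d$.*

(2) *Let $\delta>\delta_*$ and let $\rho$ be rational. Consider piecewise affine nonexpansive mappings $T:B^d\to\mathbb R^d$ given by rational data from which $T$ can be evaluated in polynomial time, with $d$ part of the input. It is NP-hard to distinguish those which have a point of displacement at most $\delta$ from those for which every point has displacement $\rho$.*

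**Proof.** (1) Take $R=1$ in (2.12) and (2.13). If $\delta+\varepsilon<\delta_*$, they give $K_{B^d}(\delta+\varepsilon,\rho)=1$, and (2.1) applies.

If $\delta-\varepsilon>\delta_*$, let $t<1$ attain the minimum in (2.12). Then $s_{\delta-\varepsilon,\rho}(t)<\sqrt{2t-t^2}$. A slice of depth $t$ contains a $(d-1)$-dimensional ball of radius $\sqrt{2t-t^2}$. By (1.3), $K_{B^d}(\delta-\varepsilon,\rho)$ grows at least exponentially in $d$, and (2.2) applies.

(2) Put $b=(2+\rho)/(2+2\rho)$. The number

$$\rho\sqrt{1-\frac{2\lambda}{1+\rho}+\frac1{(1+\rho)^2}} \tag{2.14}$$

equals $\delta_*$ at $\lambda=b$. Rational points are dense in the unit circle. So there are positive rationals $\lambda<b$ and $\mu$ with $\lambda^2+\mu^2=1$ for which (2.14) is at most $\delta$.

Take an instance of Lemma 1.6 with $\gamma=(b-\lambda)^2$ and edge set $\mathcal E$. By replacing every edge with $2|\mathcal E|$ copies, we may assume that $2|\mathcal E|=\ell^2$ for a positive integer $\ell$.

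Consider families of nonnegative vectors $z_i\in\mathbb R^\Sigma$, indexed by the vertices, such that

$$\sum_{\sigma\in\Sigma}z_i(\sigma)\le1,\qquad z_i(\sigma)\le\sum_{\sigma'\text{ allowed with }\sigma\text{ on }ij}z_j(\sigma').$$

The second condition is imposed for every label $\sigma$ and for both orientations of every edge $ij$. For each such family, form the vector which lists $z_i/\ell$ and $z_j/\ell$ for every edge $ij$. These vectors form a polytope $A$ containing $0$.

Label the vertices independently, giving $i$ the label $\sigma$ with probability at least $z_i(\sigma)$. By the second condition, an edge $ij$ is satisfied with probability at least $\max\{\|z_i\|^2,\|z_j\|^2\}$. Hence the squared norm of each point of $A$ is at most the largest satisfiable fraction of edges. In the first case of Lemma 1.6, $A$ lies in the unit ball and contains a unit vector $v$, obtained from a satisfying labeling. In the second case, $A\subset B(0,b-\lambda)$.

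Write $x=(\xi,y)$ with $\xi\in\mathbb R$, let $e=(1,0)$, and define

$$W=\Big\{(\xi,y):\ \lambda\xi+\mu\max_{a\in A}\langle a,y\rangle\le b\Big\},\qquad Tx=2P_Wx-x+\rho e.$$

By linear programming duality, $W$ is a coordinate projection of a rational polyhedron which can be written down in polynomial time. Thus $T$ is piecewise affine and nonexpansive. Evaluating it at a rational point is a convex quadratic program, and such programs are solvable in polynomial time [11].

In the second case $B^d\subset W$, so every point of $B^d$ has displacement $\rho$. In the first case, $p=(\lambda,\mu v)$ is a unit vector and

$$B(0,b)\subset W\subset\{x:\langle x,p\rangle\le b\}.$$

Therefore $P_Wp=bp$ and $Tp=p/(1+\rho)+\rho e$. The displacement of $p$ is (2.14), which is at most $\delta$. $\square$

**Remark 2.7.** Theorems 2.1–2.3 also apply to the equilibrium setting of [7, Theorem 2.1]. Let $\phi$ be a known bifunction on a closed convex set $C_0$, satisfying conditions (A1)–(A4) of [7]. Its solution set $EP(\phi)$ is closed and convex [8]; assume that it is bounded and has more than one point.

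Suppose that a nonexpansive $T:C_0\to H$ moves some equilibrium point by at most $\delta$, and that we seek an equilibrium point moved by less than $\rho$. The number of evaluations of $T$ required is exactly $Q_{EP(\phi)}(\delta,\rho)$, or $Q^{\rm r}_{EP(\phi)}(\delta,\rho)$ with randomization. Indeed, an algorithm for $EP(\phi)$ applies to the restriction of $T$. Conversely, every nonexpansive $T:EP(\phi)\to H$ extends to $C_0$ as $TP_{EP(\phi)}$, and one evaluation of this extension costs one evaluation of $T$.

## REFERENCES

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM*, 45:501–555, 1998.

[2] H. H. Bauschke and W. M. Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings, arXiv:1809.01196, 2018.

[3] M. Bellare and P. Rogaway, The complexity of approximating a nonlinear program, *Math. Program.*, 69:429–441, 1995.

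[4] A. Brieden, Geometric optimization problems likely not contained in APX, *Discrete Comput. Geom.*, 28:201–209, 2002.

[5] F. E. Browder, Fixed-point theorems for noncompact mappings in Hilbert space, *Proc. Nat. Acad. Sci. U.S.A.*, 53:1272–1276, 1965.

[6] Y. Censor and M. Zaknoon, Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review, arXiv:1802.07529, 2018.

[7] S.-S. Chang, Y. J. Cho and J. K. Kim, Approximation methods of solutions for equilibrium problem in Hilbert spaces, *Dynam. Systems Appl.*, 17:503–514, 2008.

[8] P. L. Combettes and S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, 6:117–136, 2005.

[9] K. Fan, Extensions of two fixed point theorems of F. E. Browder, *Math. Z.*, 112:234–240, 1969.

[10] K. Goebel and T. Sękowski, The modulus of noncompact convexity, *Ann. Univ. Mariae Curie-Skłodowska Sect. A*, 38:41–48, 1984.

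[11] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.*, 20(5):223–228, 1980.

[12] V. D. Milman, A new proof of the theorem of A. Dvoretzky on sections of convex bodies, *Funct. Anal. Appl.*, 5:288–295, 1971.

[13] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, 241:46–55, 2000.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] G. Nordlander, The modulus of convexity in normed linear spaces, *Ark. Mat.*, 4:15–17, 1960.

[16] A. B. J. Novikoff, On convergence proofs on perceptrons, *Proc. Sympos. Math. Theory of Automata*, 12:615–622, 1962.

[17] J. Park and E. K. Ryu, Accelerated infeasibility detection of constrained optimization and fixed-point iterations, *Proc. 40th International Conference on Machine Learning*, 2023.

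[18] A. Pazy, Asymptotic behavior of contractions in Hilbert space, *Israel J. Math.*, 9:235–240, 1971.

[19] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5, École Polytechnique, 1981.

[20] R. Raz, A parallel repetition theorem, *SIAM J. Comput.*, 27:763–803, 1998.

[21] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*, Cambridge Univ. Press, 2014.

[22] S. Takahashi and W. Takahashi, Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces, *J. Math. Anal. Appl.*, 331:506–515, 2007.

[23] Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, preprint, arXiv:2612.09454, 2026.
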